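# The Limits of Congestion Pricing under Payoff-Based Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

On parallel links with convex travel times, marginal cost tolls make every pure Nash equilibrium efficient. We determine how much of this guarantee is lost when finitely many drivers follow a payoff-based Logit learning rule. Travel times are polynomials of degree at most $d$ with nonnegative coefficients. As the noise vanishes in a fixed game, the worst ratio between total travel time at a stable rest point and the optimum is exactly $(2^d+1)/2$ under marginal cost tolls, and is strictly smaller without tolls. Among all nonnegative, nondecreasing tolls computed from a route's own travel time function, the best ratio is exactly $(2^{d+1}+3)/5$. These lower bounds need only three routes, two of them identical. When the numbers of drivers and routes grow in proportion to the Logit parameter, no ties are needed, and the loss rises to the Bell number $B_{d+1}$ for all nondecreasing tolls bounded by a fixed multiple of the travel time.

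## 1. Introduction

A driver who enters a road delays its other users, and the remedy proposed by Pigou (1920) is to charge her for that delay. On parallel links with convex travel times, this remedy makes every pure Nash equilibrium minimize total travel time. Sandholm (2007) gave Pigouvian pricing a dynamic foundation for players who can evaluate all their alternatives.

Melo (2011) asked whether the same tolls work for drivers who observe only the cost of their own trips and learn by the rule of Cominetti, Melo, and Sorin (2010). His convergence theorem is stated under the condition $\omega\delta<1$. Here $\delta$ is the largest delay caused by one more driver, and $\omega=(N-1)\beta$ when $N$ drivers share the Logit parameter $\beta$. This condition requires noisy choices, and noise is itself a source of inefficiency. The natural improvement would be to drop the condition, let $\beta$ grow, and prove that wherever the drivers settle is nearly efficient.

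We show that this improvement is impossible, and we compute the loss. Suppose that one driver alternates at random between two equally fast routes. Any other driver who tries either route meets her half of the time, and then pays both a delay and a toll. He may therefore remain on a much slower route, although a fast route is empty every day. This situation is stable for all large $\beta$.

For travel times of degree at most $d$ with nonnegative coefficients, we obtain three results.

* Theorem 1 considers stable rest points of a fixed game as $\beta\to\infty$. The worst-case loss factor is $(2^d+1)/2$ under marginal cost tolls and is strictly smaller without tolls. The best factor for nonnegative, nondecreasing tolls that depend only on the route itself is $(2^{d+1}+3)/5$.
* Theorem 2 gives a game in which the tolls create the inefficiency. Without tolls, all stable outcomes are efficient in the limit. With marginal cost tolls and steps $1/n$, drivers who start from the true free-flow times are trapped forever with probability at least $3/8-o(1)$.
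* Theorem 3 shows that on networks whose size is a large multiple of $\beta$, the loss factor rises to the Bell number $B_{d+1}$. This holds even for a fully informed planner, provided that her tolls are bounded by a fixed multiple of the travel time.

The closest work on tolls is Paccagnan et al. (2021). For general atomic congestion games, they compute the best local tolls and show that marginal cost tolls are worse than none. In the affine case, their prices of anarchy are $2.012$ for the best local tolls, $2.5$ without tolls, and $3$ for marginal cost tolls. The last value comes from inefficient pure equilibria, which do not exist when all drivers share the same parallel links. Our results show that the reversal occurs even there, through mixed equilibria that learning sustains. Meir and Parkes (2016) give positive results for marginal cost tolls in large populations.

The closest work on stability is Kleinberg, Piliouras, and Tardos (2009). They identify the *weakly stable* equilibria selected by multiplicative updates and show that these are pure for generic costs. Our Lemma 1 adapts their trace argument. For the present learning rule, Dumett and Cominetti (2018) describe the case of two drivers and two routes. Bell numbers are known to measure the cost of independent randomization (Gairing et al. 2006) and the performance of tolls computed from the whole game (Bilò and Vinci 2019, Paccagnan and Gairing 2021). The point of our Theorem 3 is that learning can settle on this loss, and that bounded tolls cannot prevent it.

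Section 2 presents the model and describes its stable rest points. Section 3 proves the three theorems. Section 4 discusses their scope, and the Appendix contains a stochastic approximation argument.

## 2. Local Tolls and Payoff-Based Learning

There are $N\ge1$ players and $M$ parallel routes. The travel time of route $r$ under load $u\geq1$ is $c^r_u$. Fix an integer $d\ge1$. We assume that $c^r$ belongs to the set $\mathcal C_d$ of nonzero polynomials of degree at most $d$ with nonnegative coefficients. Such a function is convex, and it is either constant or strictly increasing. Put

$$f^r_u=uc^r_u,\qquad g^r_u=f^r_u-f^r_{u-1}.$$

Given a mixed profile $\pi$, let $U^r$ be the random load of route $r$. Let $U^r_i$ and $U^r_{ij}$ be this load without player $i$, and without players $i$ and $j$. The expected total travel time is

$$T(\pi)=\sum_r\mathbb E\,f^r_{U^r}.$$

Its minimum $T^*$ is attained at a pure profile.

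The planner charges tolls $0\le p^r_1\le p^r_2\le\cdots$, so a user of route $r$ bears the cost $\tilde c^r_u=c^r_u+p^r_u$. A *local rule* $p$ is an arbitrary map that assigns such a toll sequence to each $c\in\mathcal C_d$. It uses no information about the players or the other routes. Two examples are the rule $0$, which charges nothing, and the marginal cost rule

$$p^{\rm mc}_u=(u-1)(c_u-c_{u-1}),\qquad\text{for which }\tilde c_u=g_u.$$

Player $i$ holds a perception $x^{ir}$ of the cost of each route. Since we work with costs, our signs are opposite to those of Melo (2011). At stage $n$ the players choose routes $r^i_n$ independently according to $\pi_n=\sigma(x_n)$, where

$$\sigma^{ir}(x)=\frac{\exp(-\beta x^{ir})}{\sum_s\exp(-\beta x^{is})}.\tag{1}$$

If $u^r_n$ denotes the realized load, the *learning process* is

$$x^{ir}_{n+1}=x^{ir}_n+\gamma_n\mathbf 1_{\{r^i_n=r\}}\big(\tilde c^r_{u^r_n}-x^{ir}_n\big),\tag{2}$$

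with $\gamma_n\in(0,1]$, $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$. Its mean motion is the *adaptive dynamics*

$$\dot x^{ir}=\sigma^{ir}(x)\big[F^{ir}(\sigma(x))-x^{ir}\big],\qquad F^{ir}(\pi)=\mathbb E\,\tilde c^r_{U^r_i+1}.\tag{3}$$

The rest points of (3) are the vectors $x=F(\pi)$ with $\pi=\sigma(F(\pi))$. Set

$$\Lambda^r_{ij}=\mathbb E\big(\tilde c^r_{U^r_{ij}+2}-\tilde c^r_{U^r_{ij}+1}\big)\ge0.$$

Differentiation gives the Jacobian at a rest point (see also Dumett and Cominetti 2018, Lemma 1):

$$J_{ir,is}=-\pi^{ir}\mathbf 1_{\{r=s\}},\qquad J_{ir,js}=-\beta\pi^{ir}\Lambda^r_{ij}\,\pi^{jr}\big(\mathbf 1_{\{r=s\}}-\pi^{js}\big)\quad(j\ne i).\tag{4}$$

We call a rest point *stable* if no eigenvalue of $J$ has positive real part, and a *sink* if all eigenvalues have negative real part. Our upper bounds cover all stable rest points. Our lower bounds use only sinks, which the process can reach from anywhere.

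**PROPOSITION 1:** *If $\bar x$ is a sink, then $\mathbb P(x_n\to\bar x)>0$ for every initial condition.*

The proof is in the Appendix.

A profile $\pi$ is a *stable limit* of a given game if it is the limit of profiles $\sigma(x^\beta)$, with $x^\beta$ a stable rest point, along a sequence $\beta\to\infty$. For a local rule $p$, define

$$\rho_d(p)=\sup\frac{T(\pi)}{T^*},$$

where the supremum is over all games with travel times in $\mathcal C_d$ and all their stable limits. The next two lemmas give a necessary condition and a sufficient condition for being a stable limit.

**LEMMA 1:** *Every stable limit $\pi$ is a Nash equilibrium for the costs $\tilde c$. If $\tilde c^r$ is strictly increasing, then at most one player has $0<\pi^{ir}<1$.*

*Proof:* If $F^{ir}(\pi)>F^{is}(\pi)$, then (1) forces $\pi^{ir}=0$. Hence $\pi$ is a Nash equilibrium.

At a stable rest point, the eigenvalues $z_k$ of $J$ have nonpositive real parts, and their sum is $\operatorname{tr}J=-N$. Therefore

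$$\operatorname{tr}J^2=\sum_k\operatorname{Re}(z_k^2)\le\sum_k(\operatorname{Re}z_k)^2\le N^2.$$

By (4), every term $J_{ir,js}J_{js,ir}$ of $\operatorname{tr}J^2$ is nonnegative. Keeping a single term with $s=r$ and $j\ne i$ gives, at that rest point,

$$\beta^2\big(\Lambda^r_{ij}\pi^{ir}\pi^{jr}\big)^2(1-\pi^{ir})(1-\pi^{jr})\le N^2.$$

If $\tilde c^r$ is strictly increasing, $\Lambda^r_{ij}$ is bounded away from zero. Letting $\beta\to\infty$ proves the claim. ■

Call $\pi$ a *separated equilibrium* if each $\pi^i$ is uniform on the set $S_i$ of all best replies of player $i$, and $S_i\cap S_j=\emptyset$ whenever $j\neq i$ and $|S_i|\ge2$.

**LEMMA 2:** *If $\pi$ is a separated equilibrium, then for all large $\beta$ there is a sink $x^\beta$, with $\sigma(x^\beta)\to\pi$ as $\beta\to\infty$.*

*Proof:* Choose $\alpha>0$ such that, at $\pi$, every route outside $S_i$ costs player $i$ at least $2\alpha$ more than the routes in $S_i$. Put $\varepsilon=e^{-\alpha\beta}$. Let $Q$ be the compact convex set of profiles $\hat\pi$ such that

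$$\|\hat\pi-\pi\|_\infty\le1/\beta,\qquad\hat\pi^{ir}\le\varepsilon\ \text{ for } r\notin S_i.$$

Let $\beta$ be large and $\hat\pi\in Q$. The cost gaps at $\hat\pi$ are at least $\alpha$, so $\sigma^{ir}(F(\hat\pi))\le\varepsilon$ for $r\notin S_i$. If $|S_i|\ge2$, separation gives $F^{ir}(\hat\pi)=F^{ir}(\pi)+O(\varepsilon)$ for $r\in S_i$. Hence $\sigma(F(\hat\pi))=\pi+O(\beta\varepsilon)$. Thus $\sigma\circ F$ maps $Q$ into itself, and Brouwer's theorem gives a rest point whose profile $\hat\pi$ lies in $Q$.

Call a coordinate $(j,s)$ *mixing* if $|S_j|\ge2$ and $s\in S_j$. For $i\ne j$, (4) shows that $J_{ir,js}/\hat\pi^{ir}=O(\beta\varepsilon)$ unless both $(j,r)$ and $(j,s)$ are mixing. In that remaining case the quotient is $O(\beta)$, and $(i,r)$ is not mixing.

Let $W$ be the diagonal matrix with entries $\beta^{-2}$ at the mixing coordinates and $1$ elsewhere. In row $(i,r)$ of $W^{-1}JW$, the diagonal entry is $-\hat\pi^{ir}$ and all other entries are $\hat\pi^{ir}O(\beta^{-1}+\beta^3\varepsilon)$. By Gershgorin's theorem, the rest point is a sink for large $\beta$. ■

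## 3. Inefficiency of the Learning Process

We bound total travel time one route at a time, in the spirit of smoothness arguments (Roughgarden 2015). By Lemma 1, only loads of the form "an integer plus one Bernoulli variable" need to be checked.

**LEMMA 3:** *Let $p\le p^{\rm mc}$ be a local rule and let $1\le\theta\le\rho$. Suppose that every nonconstant $c\in\mathcal C_d$ satisfies*

$$f_k-\theta(k-v)\tilde c_k\le\rho f_v\tag{5}$$

*for all integers $0\le v<k$, and*

$$(1-q)f_k+qf_{k+1}+\theta(1-q)\big[(1-q)\tilde c_{k+1}+q\tilde c_{k+2}\big]\le\rho f_{k+1}\tag{6}$$

*for all integers $k\ge0$ and all $q\in[0,1]$. Then $\rho_d(p)\le\rho$.*

*Proof:* Let $\pi$ be a stable limit and let $\lambda$ be the largest expected cost borne by a player. Since $\pi$ is a Nash equilibrium,

$$\lambda\le\mathbb E\,\tilde c^r_{U^r+1}\ \text{ for all } r,\qquad F^{ir}(\pi)\le\lambda\ \text{ whenever }\pi^{ir}>0.$$

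Fix an optimal pure profile. Consider a route, omit its index, and let $v$ be its optimal load. We claim that

$$\mathbb Ef_U+\theta\lambda(v-\mathbb EU)\le\rho f_v.\tag{7}$$

Summing (7) over the routes gives $T(\pi)\le\rho T^*$.

If $c$ is constant, the route has no toll. Then $\lambda\le c$ and $c\,\mathbb EU\le\lambda\,\mathbb EU$, and (7) follows from $1\le\theta\le\rho$.

Otherwise, Lemma 1 shows that $U$ is an integer $k$ plus a Bernoulli variable with parameter $q\in[0,1)$. Every positive value $u$ taken by $U$ satisfies $\tilde c_u\le\lambda$. If $v\le k$, we obtain (7) by averaging (5) over the values of $U$, the value $U=v$ being trivial.

If $v=k+1$, then (7) follows from (6) and $\lambda\le(1-q)\tilde c_{k+1}+q\tilde c_{k+2}$. Each further unit increase in $v$ raises the left side of (7) by $\theta\lambda\le\rho g_{k+2}$. It raises the right side by at least $\rho g_{k+2}$, by convexity of $f$. ■

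Define

$$\rho^*_d=\frac{2^{d+1}+3}{5}.$$

Let $p^*$ be the rule that agrees with $p^{\rm mc}$ except at load two, where

$$p^*_2=\max\{0,\;c_2-\rho_d^*c_1\}.$$

Since $0=p_1^*\le p^*_2\le p^{\rm mc}_2$, its tolls are nonnegative and nondecreasing. We can now state the main result.

**THEOREM 1:** *For every integer $d\ge1$:*

*(a) $\rho_d(p^{\rm mc})=(2^d+1)/2$.*

*(b) Every local rule $p$ satisfies $\rho_d(p)\ge\rho^*_d$, and $\rho_d(p^*)=\rho^*_d$.*

*(c) $\rho_d(0)<\rho_d(p^{\rm mc})$.*

*Moreover, let $\rho$ be smaller than the bound in (a) or (b) for the rule in question. Then there is a game with three routes and at most three players in which, for all large $\beta$ and every initial condition, the process (2) converges with positive probability to a rest point with $T>\rho T^*$.*

*Proof:* We obtain the lower bounds from separated equilibria, so the last assertion follows from Lemma 2 and Proposition 1.

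*Lower bound in (a).* Take two players and routes with travel times $u^d$, $u^d$ and $bu^d$, where $1<b<2^d$. Let player 1 mix equally between the first two routes, and let player 2 use the third. Player 1 pays $1$ and would pay more on the third route. Player 2 pays $b$, and on either other route he would pay

$$\tfrac12\cdot1+\tfrac12(2^{d+1}-1)=2^d.$$

This is a separated equilibrium with $T/T^*=(1+b)/2$. Let $b\uparrow2^d$.

*Upper bound in (a).* Apply Lemma 3 with $\theta=1$ and $\tilde c=g$. Convexity of $f$ gives (5). The left side of (6) equals

$$f_{k+1}+q(1-q)(g_{k+2}-g_{k+1})\le\tfrac14(f_k+2f_{k+1}+f_{k+2}).\tag{8}$$

For $k=0$ this is at most $\frac12(2^d+1)f_1$, since $f_2\le2^{d+1}f_1$. For $k\ge1$ it is at most

$$\tfrac14\big(3+(3/2)^{d+1}\big)f_{k+1}\le\rho^*_df_{k+1}.\tag{9}$$

The last inequality amounts to $3+5(3/2)^{d+1}\le4\cdot2^{d+1}$, which holds for $d=1$ and then for all $d$ by induction. As $\rho^*_d<(2^d+1)/2$, part (a) follows.

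*Upper bound in (b).* Apply Lemma 3 to $p^*$, with $\theta=1$ and $\rho=\rho^*_d$. Condition (5) changes only for $k=2$. There it reads $\tilde c_2\ge c_2$ and $\tilde c_2\ge2c_2-\rho^*_dc_1$, and both hold by construction.

For $k\ge1$, condition (6) follows from $\tilde c\le g$, (8) and (9). For $k=0$, its left side is

$$c_1+q(1-q)(\tilde c_2-c_1)\le\tfrac14(3c_1+\tilde c_2).$$

Since $c_2\le2^dc_1$ and $\rho^*_d\le2^d$, we have

$$\tilde c_2\le(2^{d+1}-\rho^*_d)c_1=(4\rho^*_d-3)c_1.$$

This proves (6).

*Lower bound in (b).* Fix any local rule and a number $\rho$ with $1\le\rho<\rho^*_d$. Suppose that $T\le\rho T^*$ at every separated equilibrium of every game with three routes and at most three players.

For $a>0$, let $\phi_u(a)$ be the tolled cost at load $u$ of a route with travel time $au^d$. It is strictly increasing in $u$, and $\phi_u(a)\ge a$. Put

$$e(a)=\tfrac12\big(\phi_1(a)+\phi_2(a)\big),\qquad w_k=k^{d+1}-\rho(k-1)^{d+1}.$$

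Thus $w_1=1$ and $w_2=2^{d+1}-\rho>0$. We claim that, for $k\in\{1,2\}$ and $a,b>0$,

$$(2\rho-1)a<w_kb\quad\Longrightarrow\quad\phi_k(b)\ge e(a).\tag{10}$$

To see this, assume $\phi_k(b)<e(a)$, and consider routes with travel times $au^d$, $au^d$ and $bu^d$.

Suppose first that $\phi_1(a)<\phi_{k+1}(b)$. Place $k$ players on the third route, and let one more player mix equally between the first two. This is a separated equilibrium. Comparing it with the loads $(1,1,k-1)$ gives

$$a+k^{d+1}b\le\rho\big(2a+(k-1)^{d+1}b\big),$$

that is, $w_kb\le(2\rho-1)a$.

Suppose instead that $\phi_1(a)\ge\phi_{k+1}(b)$, so that $\phi_1(a)>\phi_k(b)$. In the game with $k$ players, placing all of them on the third route is a strict equilibrium, hence a separated one. Comparing it with the loads $(1,0,k-1)$ gives $w_kb\le\rho a\le(2\rho-1)a$. This proves (10).

Now let $\kappa=\inf_{a>0}e(a)/a$, so that $1\le\kappa<\infty$. Letting $a\uparrow w_kb/(2\rho-1)$ in (10) gives $\phi_k(b)\ge\kappa w_kb/(2\rho-1)$. Averaging over $k=1,2$ and taking the infimum over $b$, we find

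$$\kappa\ge\kappa\,\frac{1+2^{d+1}-\rho}{4\rho-2}.$$

Hence $5\rho\ge2^{d+1}+3$, a contradiction.

*Part (c).* Here $\tilde c=c$. Put $D=2^d-1$ and let $\theta>1$. With $t=v/k$, the left side of (5) is $(1-\theta+\theta t)f_k$, while $f_v\ge t^{d+1}f_k$. So (5) holds when

$$\rho\ge R_1(\theta):=\max_{t>0}\frac{1-\theta+\theta t}{t^{d+1}}=\frac{d^d\,\theta^{d+1}}{(d+1)^{d+1}(\theta-1)^d}.$$

Since $c_{k+2}\le2^dc_{k+1}$, the left side of (6) is at most $c_{k+1}[k+q+\theta(1-q)(1+qD)]$. So (6) holds when

$$\rho\ge R_2(\theta):=\max_{0\le q\le1}\big[q+\theta(1-q)(1+qD)\big].$$

Note that $\theta\le R_2(\theta)\le\theta(1+D/4)$. It remains to find $\theta$ for which $R_1$ and $R_2$ are both below $(D+2)/2$.

For $d=1$, take $\theta=9/7$. Then $R_1=81/56$ and $R_2=373/252$, both less than $3/2$.

For $d\ge2$, let $\theta_0=(2D+4)/(D+4)$. Every $\theta\in(1,\theta_0)$ satisfies $R_2(\theta)<(D+2)/2$. Also,

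$$\frac{R_1(\theta_0)}{(D+2)/2}=\frac{4d^d}{(d+1)^{d+1}}\cdot\frac{D+1}{D+4}\cdot\Big(1+\frac2D\Big)^d.$$

This equals $1600/1701$ for $d=2$, and it is at most $\frac{27}{64}e^{6/7}<1$ for $d\ge3$. Any $\theta$ slightly below $\theta_0$ therefore works. ■

For affine travel times, the best local rule has ratio $7/5$ and the marginal cost rule has ratio $3/2$. For quartic travel times, the ratios are $7$ and $17/2$. For every $d$ we have $\rho^*_d>\frac45\rho_d(p^{\rm mc})>\frac45\rho_d(0)$. Thus no local rule reduces the untolled worst case by as much as one fifth.

### 3.1. Learning from Free-Flow Perceptions

Theorem 1 compares worst cases that may occur in different games, and Proposition 1 gives no numerical probability. The next example addresses both points.

**THEOREM 2:** *Fix $0<\eta<1/8$ and put $L=2^d-\eta$. Consider three players and four routes with*

$$c^1_u=c^2_u=u^d,\qquad c^3_u=(1+\eta)u^d,\qquad c^4_u=L,$$

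*so that $T^*=3+\eta$.*

*(a) Without tolls, every stable limit is efficient.*

*(b) Under marginal cost tolls, with $\gamma_n=1/n$ and $x^{ir}_1=c^r_1$ for all $i$ and $r$,*

$$\liminf_{\beta\to\infty}\ \mathbb P\big(T(\pi_n)\ge2^d+2-\eta\ \text{ for all }n\ge3\big)\ge\frac38.$$

*Proof:* (a) At a stable limit, no player has expected cost above $L$. Suppose that two players use the same route $r\le3$ with positive probability. By Lemma 1, one of them uses it surely. The other then pays at least $2^d>L$, which is impossible. Thus each of routes 1–3 has at most one user.

Given any player, one of these three routes is used by her opponents with probability at most $2/3$. It would cost her at most

$$(1+\eta)\big(1+\tfrac23(2^d-1)\big)<L.$$

So nobody uses route 4, and the three players occupy routes 1–3, one each.

(b) *The first two stages.* With probability $3/4-o(1)$, at stage 1 two players share one of routes 1 and 2, and the third player uses the other. Relabel so that players 2 and 3 share route 1. Their perceptions of it become $2^{d+1}-1$.

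With conditional probability $1/2-o(1)$, at stage 2 they both take route 2 while player 1 takes route 1. Their perceptions of route 2 then become $2^d=L+\eta$. Thus, with probability $3/8-o(1)$,

$$x^{1r}_3=1,\qquad x^{jr}_3\ge L+\eta\qquad(r=1,2;\ j=2,3).\tag{11}$$

For the rest of the proof, $r\in\{1,2\}$ and $j\in\{2,3\}$.

*The trap.* At all times, $x^{1r}\ge1$, $x^{13}\ge1+\eta$, and every player perceives route 4 at exactly $L$. Let $\mathcal B$ be the set of such states that also satisfy

$$x^{1r}\le1+\beta^{-2},\qquad x^{jr}\ge L+\eta/4.$$

Put $\varepsilon=e^{-\beta\eta/4}$. On $\mathcal B$ we have $\pi^{jr}\le\varepsilon$ and $\pi^{1r}=\frac12+O(1/\beta)$. Hence, for large $\beta$,

$$F^{1r}=1+O(\varepsilon)\le1+\tfrac12\beta^{-2},\qquad F^{jr}\ge2^d-O(1/\beta)\ge L+\eta/2.\tag{12}$$

When players 2 and 3 avoid routes 1 and 2, their travel times add up to at least $1+\eta+L=2^d+1$. Therefore $T\ge(1-4\varepsilon)(2^d+2)$ on $\mathcal B$. It suffices to show that, given (11), the process stays in $\mathcal B$ forever with probability $1-o(1)$.

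*Early stages.* Let $m=\lceil\varepsilon^{-1/2}\rceil$. The six coordinates in (11) do not change until player 2 or 3 uses route 1 or 2. The probability that this happens before stage $m$ is at most $4m\varepsilon=o(1)$. Assume that it does not.

*Later stages.* Write the recursion of any of the six coordinates as

$$y_{n+1}=y_n+\gamma_n\big[q_n(F_n-y_n)+\xi_n\big].$$

Here $q_n$ and $F_n$ are the corresponding choice probability and expected cost. The $\xi_n$ are martingale differences, bounded independently of $\beta$.

Let $W_n=\sum_{k=m}^{n-1}\gamma_k\xi_k$ and $h=\beta^{-2}/4$. By Doob's inequality, $\sup_n|W_n|\le h$ for all six coordinates, except with probability $O(\beta^4/m)=o(1)$. On this event we use the identity

$$y_{n+1}-W_{n+1}=(1-\gamma_nq_n)(y_n-W_n)+\gamma_nq_n(F_n-W_n).$$

It shows that $y_{n+1}$ is within $2h$ of the convex hull of $y_m,F_m,\dots,F_n$. If $x_m,\dots,x_n\in\mathcal B$, then (11) and (12) give

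$$x^{1r}_{n+1}\le1+\beta^{-2},\qquad x^{jr}_{n+1}\ge L+\eta/2-2h\ge L+\eta/4.$$

By induction, the process never leaves $\mathcal B$. ■

### 3.2. Symmetric Rest Points on Large Networks

We now let the network grow with $\beta$. In the lower bound below, tolls may differ between identical routes, and may depend on the whole game and on $\beta$.

Let $Z_\mu$ be a Poisson variable with mean $\mu$. The Bell number is

$$B_{d+1}=\mathbb EZ_1^{d+1}=\mathbb E(1+Z_1)^d,$$

which equals $2,5,15,52$ for $d=1,2,3,4$. We use the classical comparison $\mathbb E\varphi(U)\le\mathbb E\varphi(Z_{\mathbb EU})$, valid for convex $\varphi$ and any sum $U$ of independent Bernoulli variables.

**THEOREM 3:** *(a) For every $A\ge1$ there is a constant $\kappa=\kappa(A,d)$ with the following property. Let $N=M\ge2$ and $N>\kappa\beta$. Let the tolls be nondecreasing, and assume that*

$$u^d\le c^r_u\le\tilde c^r_u\le Au^d\qquad\text{for all } r \text{ and all } u\geq1.$$

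*Then (3) has a symmetric sink, and at this sink $T\ge(B_{d+1}-o(1))N$, where $o(1)$ depends only on $N$ and $d$ and vanishes as $N\to\infty$.*

*(b) Under marginal cost tolls, for every game with travel times in $\mathcal C_d$ and every $\beta>0$, all rest points satisfy*

$$T\le B_{d+1}T^*+\frac{N\ln M}{\beta}.$$

*Proof:* (a) Brouwer's theorem, applied to symmetric profiles, gives a rest point with $\pi^{ir}=q_r$ for all $i$. Let $r$ be a most likely route, and let $s$ be a route with $q_s\le1/N$. By (1), $F^{ir}\le F^{is}$. Jensen's inequality and the Poisson comparison give

$$(Nq_r)^d\le\big(1+(N-1)q_r\big)^d\le F^{ir}\le F^{is}\le AB_{d+1}.$$

So every route has $q_r\le\mu_0/N$, where $\mu_0=(AB_{d+1})^{1/d}$. The common value $\Lambda_r$ of the $\Lambda^r_{ij}$ then satisfies

$$0<\Lambda_r\le\Lambda_0:=A\,\mathbb E(2+Z_{\mu_0})^d.$$

Take $\kappa=\mu_0\Lambda_0$, so that $\beta\Lambda_rq_r<1$ for all $r$.

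Put $Q=\operatorname{diag}(q_r)$, $\Lambda=\operatorname{diag}(\Lambda_r)$ and $S=Q-qq^{\top}$. As in the symmetric analysis of Cominetti, Melo, and Sorin (2010), split perturbations into those common to all players and those that sum to zero across players. By (4), $J$ acts on these two invariant subspaces through the matrices

$$-Q\Lambda\big(\Lambda^{-1}+\nu\beta S\big),\qquad\nu=N-1\ \text{ and }\ \nu=-1.$$

Since $0\preceq S\preceq Q$, the matrix in parentheses is positive definite in both cases. Its product with a positive diagonal matrix has positive eigenvalues. Hence the rest point is a sink.

Finally, binomial moments are convex in the success probability, so

$$T\ge\sum_r\mathbb E\,\mathrm{Bin}(N,q_r)^{d+1}\ge N\,\mathbb E\,\mathrm{Bin}(N,1/N)^{d+1}=(B_{d+1}-o(1))N.$$

(b) At a rest point, put

$$\lambda_i=\min_rF^{ir},\qquad\lambda=\max_i\lambda_i,\qquad e_r=\sum_i\pi^{ir}(F^{ir}-\lambda_i).$$

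By (1), $\beta(F^{ir}-\lambda_i)\le\ln(1/\pi^{ir})$. Hence $\sum_re_r\le N\ln M/\beta$.

Fix a route with mean load $\mu$ and optimal load $v$, and let $\Phi(t)=\mathbb Ef_{Z_t}$. We claim that

$$\mathbb Ef_U+\lambda(v-\mu)\le\Phi(v)+e_r.\tag{13}$$

Suppose $\mu\le v$. Both $f_u$ and $g_{u+1}$ are convex in $u$. Thus $\mathbb Ef_U\le\Phi(\mu)$ and $\lambda\le\mathbb Eg_{U+1}\le\Phi'(\mu)$, and convexity of $\Phi$ gives (13).

Suppose $\mu>v$. Let $\psi(t)$ be the value of $\mathbb Ef_U$ when every probability $\pi^{ir}$ is multiplied by $t\in[0,1]$. The function $\psi$ is convex because $f$ is, and $\psi'(1)=\sum_i\pi^{ir}F^{ir}\le\lambda\mu+e_r$. Therefore

$$\psi(1)\le\psi(v/\mu)+(1-v/\mu)\psi'(1)\le\Phi(v)+\lambda(\mu-v)+e_r,$$

which is (13).

The moment $\mathbb EZ_v^{j+1}$ is a polynomial in $v$ of degree $j+1$. It has no constant term, and its coefficients are nonnegative with sum $B_{j+1}$. Hence $\Phi(v)\le B_{d+1}f_v$ for all integers $v\ge0$. Summing (13) over the routes completes the proof. ■

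To see that the two parts match, take any routes with $u^d\le c^r_u\le(1+\eta)u^d$. Then $N\le T^*\le(1+\eta)N$, and marginal cost tolls satisfy the hypothesis of (a) with $A=(d+1)(1+\eta)$. Choose $N=M=\lceil\kappa\beta\rceil+1$, let $\beta\to\infty$, and then let $\eta\to0$. The additive term in (b) becomes negligible relative to $T^*$, and both bounds on $T/T^*$ tend to $B_{d+1}$. In this regime marginal cost tolls are therefore optimal, in the worst case, among tolls of bounded relative size.

## 4. Concluding Comments

Our first comment concerns ties. The examples in Theorems 1 and 2 contain two identical routes, such as two lanes of one road. A sink survives small changes in the travel times, so for each large $\beta$ the examples of Theorem 1 extend to an open set of games. The permitted changes shrink as $\beta$ grows, however, in line with the generic purity result of Kleinberg, Piliouras, and Tardos (2009). Theorem 3 shows that breaking ties does not help once the network is large compared with $\beta$.

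The second comment concerns the parameter $\delta=\max\{c^r_u-c^r_{u-1}:r\le M,\ 2\le u\le N\}$ of Melo (2011). Lemmas 1 and 2 do not use the polynomial form of the costs. Let $N\ge2$, and take any positive, strictly increasing, convex travel times, extended linearly beyond load $N$. Under marginal cost tolls, the proof of Lemma 3 and identity (8) give (7) with $\theta=\rho=1$, up to one extra term. This term appears only when $v>k$, and it is at most

$$\tfrac14(g_{k+2}-g_{k+1})\le\tfrac14(k+2)\delta\le\tfrac12v\delta.$$

Every stable limit therefore satisfies

$$T\le T^*+N\delta/2.$$

The constant is sharp, as two players and travel times $u$, $u$ and $u+1-\eta$ show when $\eta\downarrow0$. Thus the loss that remains without noise is at most $\delta/2$ per driver, and it disappears when each driver is negligible.

Finally, our upper bounds concern rest points, and we do not claim that the process always converges. We have also not determined the exact value of $\rho_d(0)$, which lies in $[\rho_d^*,(2^d+1)/2)$. It would be interesting to know how the loss under marginal cost tolls passes from $(2^d+1)/2$ to $B_{d+1}$ as the size of the network grows relative to $\beta$.

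## Appendix: Convergence to a Sink

The argument follows the attainability method of Benaïm (1999, Section 7). Perceptions remain in a bounded set, and $K$ denotes constants that depend on this set and on the game.

*Proof of Proposition 1:* First run the recursion (2) with pure profiles drawn independently from $\bar\pi=\sigma(\bar x)$, and call the resulting sequence $y_n$. Since $F(\bar\pi)=\bar x$, the error $e_n=\mathbb E(y^{ir}_n-\bar x^{ir})^2$ satisfies

$$e_{n+1}\le(1-2\gamma_n\bar\pi^{ir})e_n+K\gamma_n^2.$$

Hence $e_n\to0$. For every neighborhood of $\bar x$ and every large $n$, some finite history of choices therefore brings the state into that neighborhood at stage $n$. Under (1), every finite history has positive probability.

Since $\bar x$ is a sink, there are a positive definite quadratic form $\Psi$ in $x-\bar x$ and constants $a,b>0$ such that $\dot\Psi\le-b\Psi$ along (3) on $\{\Psi\le a\}$. On this set,

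$$\mathbb E\big(\Psi(x_{n+1})\mid x_n\big)\le(1-b\gamma_n)\Psi(x_n)+K\gamma_n^2.$$

Choose $m$ such that $K\sum_{k\ge m}\gamma_k^2<a/4$ and the event $\{\Psi(x_m)<a/4\}$ has positive probability, and condition on this event. Let $\tau$ be the first $n\ge m$ with $\Psi(x_n)>a$. The process

$$Y_n=\Psi(x_n)+b\sum_{k=m}^{n-1}\gamma_k\Psi(x_k)+K\sum_{k\ge n}\gamma_k^2,$$

stopped at $\tau$, is a nonnegative supermartingale with $Y_m<a/2$. So $\tau=\infty$ with conditional probability at least $1/2$.

On that event $Y_n$ converges almost surely. Then $\sum_k\gamma_k\Psi(x_k)<\infty$ and $\Psi(x_n)$ converges. Since $\sum_k\gamma_k=\infty$, the limit is zero. ■
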